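# Reliable Threshold Decisions on Arbitrary Real Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic forecast is reliable for a decision maker if the loss it predicts is close to the loss actually incurred. We ask how reliable one stream of forecast CDFs can be for all threshold decision makers when the outcomes are an arbitrary sequence of $T$ real numbers. We assume no distribution, grid, density or bounded range. The answer depends sharply on how many thresholds are involved. When the decision rule and the loss use the same threshold, a polynomial-time algorithm achieves reliability gap $O(\log^2T/\sqrt T)$ at every real threshold simultaneously. Up to logarithms, this is the best possible rate even for one binary event. When the rule and the loss may use two different thresholds, the optimal gap is $\Theta(1/\log T)$, so every forecaster needs exponentially many rounds. Threshold calibration in its original form cannot be achieved at any rate.

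## 1 Introduction

Consider an agency that publishes a daily distribution for the height of a river. Each town on the river has its own flood level and its own costs, and raises its barriers when the forecast chance of flooding is high enough. Each town also uses the forecasts to estimate what this policy will cost. The agency knows none of the flood levels and has no stochastic model that it trusts. Can it make all of these estimates accurate?

Sahoo, Zhao, Chen and Ermon [1] call the error of such an estimate the **reliability gap**, and they introduced threshold calibration to control it. Their guarantees concern a known population or the recalibration sample. They assess new data by experiment and leave multiple thresholds to future work.

A guarantee for arbitrary sequences faces an unusual obstacle: *the true conditional distribution can be unreliable*. Draw $y$ uniformly from $[0,1]$ and let $Y_t$ be $y$ truncated to $t$ binary digits. The true conditional CDF of $Y_t$, evaluated at $y$, is $1/2$ or $1$ with equal probability. Yet $Y_t\le y$ in every round, so the town with flood level $y$ is misled forever. This is the phenomenon that makes thresholds impossible to learn online [2]. It defeats the usual minimax proof of calibration [3], in which the forecaster reports the truth. Running a separate binary forecaster at each threshold does not suffice either, because the answers need not form a CDF.

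We determine the optimal rates, up to logarithmic factors in the first row of this table.

| Requirement, at all real thresholds | Optimal error | Rounds for small error $\epsilon$ |
|---|---|---|
| Reliability, rule and loss share a threshold | $\tilde\Theta(T^{-1/2})$ | $\tilde\Theta(\epsilon^{-2})$ |
| Reliability, two thresholds | $\Theta(1/\log T)$ | $2^{\Theta(1/\epsilon)}$ |
| Threshold calibration as in [1] | $\Theta(1)$ | never |

First, we give a polynomial-time forecaster that passes any finite family of calibration tests at every threshold, at nearly the binary rate. It can also recalibrate a given model with vanishing loss of accuracy. The best assumption-free rate that we can extract from earlier work is $O(1/\log T)$ [4]. Second, we prove that with two thresholds no forecaster improves on $1/\log T$, whatever its running time. Third, we show that reliability has to be enforced directly, because threshold calibration itself is unattainable.

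## 2 Preliminaries

### 2.1 Notation and Forecasting Setup

The horizon $T\ge2$ is known. An arbitrary sequence $(x_1,Y_1),\dots,(x_T,Y_T)\in\mathcal X\times\mathbb R$ is fixed in advance. In round $t$, the forecaster sees $x_t$, outputs a CDF $F_t$, and then sees $Y_t$. It may randomize, and the expectations in our theorems are over its coins. Write
$$b_t(y)=\mathbb I(Y_t\le y),\qquad r_t(y)=b_t(y)-F_t(y).$$
We use $H$ for entropy, $I$ for mutual information and $\|\cdot\|$ for the $L^2$ norm. Logarithms are natural unless marked, and implicit constants are absolute.

### 2.2 Threshold Decisions

A *decision rule* $\delta$ maps CDFs to actions. A *threshold rule at $y$* has the form $\mathbb I(F(y)\le\alpha)$ or $\mathbb I(F(y)\ge\alpha)$.

A *$k$-threshold loss* is a function $\ell(Y,a)\in[0,1]$, on any action space, that depends on $Y$ only through $k$ indicators $\mathbb I(Y\le z_i)$. A *threshold loss at $z$* has the single threshold $z$ and two actions. Its Bayes rule, with ties broken consistently, is a threshold rule at $z$ [1].

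## 3 Reliable Decision-Making on Arbitrary Sequences

### 3.1 Reliability Gap

**Definition 1** (Reliability Gap). *The gap of a rule $\delta$ under a loss $\ell$ is*
$$\gamma(\delta,\ell)=\Big|\frac1T\sum_{t=1}^T\Big(\ell(Y_t,\delta(F_t))-\mathbb E_{\tilde Y\sim F_t}\ell(\tilde Y,\delta(F_t))\Big)\Big|.$$
*The two-threshold gap $\Gamma_2$ is the supremum of $\gamma(\delta,\ell)$ over $y,z\in\mathbb R$, threshold rules at $y$ and threshold losses at $z$. The one-threshold gap $\Gamma_1$ is the same supremum restricted to $y=z$.*

Both versions appear in [1]. The experiments there use $y=z$, while Theorem 1 there ranges over all pairs of rules and losses. Define
$$S(y,z,\alpha)=\frac1T\sum_t\mathbb I(F_t(y)\le\alpha)\,r_t(z).$$
Each gap in Definition 1 has the form $|\theta S(y,z,\alpha)+\theta'(S(y,z,1)-S(y,z,\alpha))|$ for some real $\alpha$ and $\theta,\theta'\in[-1,1]$. Hence
$$\sup|S|\le\Gamma_2\le3\sup|S|,\tag{1}$$
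and the same holds for $\Gamma_1$ with $y=z$. All results below are proved in Appendix A.

### 3.2 One Threshold

**Theorem 1.** *There is a polynomial-time forecaster with $\mathbb E\Gamma_1=O(\log^2T/\sqrt T)$ on every real sequence. Every forecaster has $\mathbb E\Gamma_1=\Omega(1/\sqrt T)$ on some binary sequence.*

Serving a continuum of thresholds with one valid CDF therefore costs only logarithmic factors. Section 4 gives the algorithm.

### 3.3 Two or More Thresholds

**Theorem 2.** *Every forecaster has $\mathbb E\Gamma_2=\Omega(1/\log T)$ on some sequence in $[0,3]$. Conversely, a polynomial-time forecaster achieves $\mathbb E\sup_{\delta,\ell}\gamma(\delta,\ell)=O(k/\log T)$ on every real sequence, where the supremum is over all decision rules and all $k$-threshold losses.*

The lower bound is the new part. The upper bound adapts the algorithm and analysis of Fishelson and Mohri [4]. Together they show that two thresholds are already as hard as any fixed number of thresholds with arbitrary rules and actions.

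The lower bound hides a chain of rare random signs in the digits of two thresholds. Consecutive links of the chain lie in different thresholds and on different time scales. To be unbiased, the forecast at the first threshold must react to the first link. Conditional on that reaction, the forecast at the second threshold is biased unless it reacts to the second link, and so on. The last link is hidden in the next outcome, so no forecast can react to it.

The obstruction also affects decision makers who act optimally. Give one the actions $(p,q)\in[0,1]^2$ and the loss $\frac12(p-b_t(y))^2+\frac12(q-b_t(z))^2$. The Bayes action is $(F_t(y),F_t(z))$. Adding $S(y,z,\alpha)$ to $q$ whenever $p\le\alpha$, and clipping to $[0,1]$, saves at least $S(y,z,\alpha)^2/2$ per round. So the worst-off such decision maker has expected average swap regret $\Omega(1/\log^2T)$.

### 3.4 Comparison to Threshold Calibration

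Threshold calibration [1] asks that $F(Y)$ be uniform conditional on each event $F(y)\le\alpha$. To allow atoms, let $\zeta_t$ be any value in $[F_t(Y_t-),F_t(Y_t)]$, possibly randomized. The sequential error is
$$\mathrm{TC}=\sup_{y\in\mathbb R,\ \alpha,c\in[0,1]}\Big|\frac1T\sum_t\mathbb I(F_t(y)\le\alpha)\big(\mathbb I(\zeta_t\le c)-c\big)\Big|.$$

**Proposition 1.** *For every $T$, every forecaster has $\mathbb E\,\mathrm{TC}\ge0.15$ on some sequence in $[0,1]$.*

Thus both reliability gaps can tend to zero on sequences where the threshold calibration error does not.

## 4 Achieving Reliability at Every Threshold

A *test* is a function $\phi:\mathcal X\times[0,1]\to[-1,1]$ of the features and the forecast probability. The upper bound in Theorem 1 is a special case of the following result.

**Theorem 3.** *Given tests $\phi_1,\dots,\phi_K$, Algorithm 1 runs in time $\mathrm{poly}(T,K)$ and accesses outcomes only through comparisons. On every sequence, its error*
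$$\varepsilon=\sup_{y\in\mathbb R}\max_{i\le K}\Big|\frac1T\sum_t\phi_i(x_t,F_t(y))\,r_t(y)\Big|$$
*satisfies $\mathbb E\varepsilon=O\big(\sqrt{\log^3T\cdot\log(KT)/T}\big)$.*

**Cells.** A *cell at time $t$* is a maximal interval of thresholds on which $b_1,\dots,b_t$ are constant. The set $\mathcal C_t$ of cells has at most $t+1$ elements, and $\mathcal C_s=\{\mathbb R\}$ for $s\le0$. A cell $c\in\mathcal C_t$ lies in a parent $c^-\in\mathcal C_{t-1}$. The *position* $\omega$ of $Y_t$ records its comparisons with earlier outcomes, and takes at most $2t-1$ values. It determines how the cells split and the value of $b_t$ on each new cell.

**Mixed forecasts.** A *mixed forecast* $\rho$ assigns to each $c\in\mathcal C_{t-1}$ a distribution $\rho_c$ on $\{0,1/T,\dots,1\}$, stochastically nondecreasing in $c$. These form a polytope with polynomially many constraints.

**Accumulated errors.** Let $\mathcal E$ be the set of $2KT$ triples $e=(i,\pm,\sigma)$ with $1\le\sigma\le T$, and put $\phi_{e,t}(p)=\pm\mathbb I(t>\sigma)\phi_i(x_t,p)$. Starting from $D_0=0$, track
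$$D_t(c,e)=D_{t-1}(c^-,e)+\mathbb E_{p\sim\rho_{c^-}}\big[\phi_{e,t}(p)(b_t(c)-p)\big].\tag{2}$$

**Potential.** For a distribution $\pi$ on $\mathcal C_t\times\mathcal E$, draw $(C_t,e)\sim\pi$. For $s<t$, let $C_s\in\mathcal C_s$ be the cell containing $C_t$. Set $J=\lceil\log_2T\rceil$ and $\eta=\sqrt{\log|\mathcal E|/(T\log T)}$. With $\Lambda$ the constant in Lemma 1 below, define
$$R_t(\pi)=\Lambda\sum_{j=0}^J\ \sum_{s=t-2^j+1}^{t}\Big(\frac{H(e\mid C_s)}{\eta\,2^j}+\eta H(C_s)\Big),\qquad \Phi_t=\max_\pi\big(\mathbb E_\pi D_t+R_t(\pi)\big).$$
The function $R_t$ is nonnegative and concave. Before $Y_t$ is seen, $\Phi_t=\Phi_t(\rho,\omega)$ is a known function that is convex in $\rho$.

---

**Algorithm 1:** Forecasting for All Thresholds

For $t=1,\dots,T$:

1. Find a mixed forecast $\rho$ that minimizes $\max_\omega\Phi_t(\rho,\omega)$ to within $1/T$.
2. Draw one uniform $U_t\in(0,1)$. On each cell $c\in\mathcal C_{t-1}$, let $f_t$ be the $U_t$-quantile of $\rho_c$.
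3. Output the CDF $F_t$ that is $0$ on the first cell, $1$ on the last cell and $f_t$ elsewhere. In round 1, output the point mass at $0$.
4. Observe $Y_t$, and update the cells and $D_t$ by (2).

---

The analysis rests on an inequality about a single round.

**Lemma 1.** *There is an absolute constant $\Lambda$ with the following property. Fix nested partitions of a finite ordered set into intervals, from singletons at level $0$ to the whole set at level $J$. Let $A_0$ be a random element and $A_j$ its interval at level $j$. Let $\omega$, $e$ and $b\in\{0,1\}$ be finitely valued random variables such that, for each $\omega$, $\mathbb E[b\mid A_0=c,\omega]$ is nondecreasing in $c$ where defined. Put*
$$I_j=I(A_j;\omega),\qquad\kappa_j=I\big(e;(A_0,b)\mid A_j\big).$$
*Then, for any functions $\phi_e:[0,1]\to[-1,1]$, some nondecreasing $f$ with values in $[0,1]$ satisfies*
$$\mathbb E\big[\phi_e(f(A_0))(b-f(A_0))\big]\le2\Lambda\Big(\sum_{j=0}^J2^{-j}\kappa_j\Big)^{1/2}\Big(1+\sum_{j=0}^J2^jI_j\Big)^{1/2}.$$

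For intuition, imagine an adversary who secretly holds a threshold and a test. We would like to predict the conditional mean of $b$ in each cell, but these means need not be monotone. Among the cells that existed $\tau$ rounds ago, violations of monotonicity are typically about $\tau^{-1/2}$, since larger ones would reveal the adversary's cell too quickly. Cells that separated within the last $\tau$ rounds face tests that differ by about $\sqrt{\tau/T}$. The lemma restores monotonicity at a cost equal to the *product* of these quantities, which is $T^{-1/2}$ at every scale.

Reliability does not require giving up accuracy.

**Corollary 1.** *Let $\mathcal G$ be a finite set of rules $g:\mathcal X\to\{0,1\}$, and let $h$ map features to CDFs. Run Algorithm 1 with the tests $p$, $\mathbb I(p\le i/T)$, $h[x](i/T)$ and $g(x)$, for $0\le i\le T$ and $g\in\mathcal G$. Then:*

1. *$\Gamma_1\le3\varepsilon$.*
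2. *Under every threshold loss, the Bayes actions for $F_t$ have average loss at most $6\varepsilon$ above the best rule in $\mathcal G$.*
3. *The average continuous ranked probability score $\int_0^1(F_t(y)-b_t(y))^2dy$ exceeds that of $h[x_t]$ by at most $4\varepsilon+2/T$.*

## 5 Related Work

**Calibration and Decision Making.** Sequential calibration goes back to Foster and Vohra [5]. For one binary event, cutoff tests can be passed at rate $\tilde O(T^{-1/2})$ [6]. Calibration of each event $Y\le y$ is studied for populations and samples in [7, 8], and [8] distinguishes it from the notion of [1]. Part 2 of Corollary 1 uses the loss outcome indistinguishability argument of [9].

**Online Forecasts of Real Outcomes.** With $N$ possible outcomes, multiobjective methods such as [10] bound both gaps by $O(\sqrt{\log(NT)/T})$, which gives nothing on the real line. Online recalibration for bounded outcomes is studied in [11, 12], and non-crossing quantile forecasts with marginal coverage in [13]. Kim et al. [14] obtain square-root rates for quantile omniprediction, assuming a grid or a bounded density.

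**High-Dimensional Calibration.** Building on [15, 16], Fishelson and Mohri [4] obtain a dimension-free $O(1/\log T)$ rate for Euclidean calibration. Exponential lower bounds are known when the tests see a whole forecast vector of dimension $\mathrm{poly}(1/\epsilon)$ [16, 17]. They do not imply Theorem 2. Its tests see only two numbers, and in that dimension such tests can be passed in polynomially many rounds.

**Techniques.** Turning a minimax or information-theoretic argument into a potential follows [3, 18, 19]. Mutual information is chained across scales in [20]. The alternating chain in our lower bound is inspired by Rubinstein's electronic mail game [21]. Propositions 1 and 2 adapt the diagonal argument of Oakes [22].

## 6 Limitations and Societal Impact

Algorithm 1 solves nested convex programs, and we have not implemented it. A factor $\log^2T$ separates the bounds in Theorem 1. The hard sequences in Theorem 2 use outcomes with $\Theta(T)$ digits, and the finite-$N$ bound above shows that very high precision is necessary. All guarantees concern averages over time, so they do not certify any individual decision.

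As in [1], outcomes do not react to the published forecasts. This assumption cannot be removed.

**Proposition 2.** *If outcomes may depend on earlier realized forecasts, an adversary can force $\mathbb E\Gamma_1\ge0.45$ for every $T$.*

## 7 Conclusion

On any real sequence, one stream of CDFs can give every threshold decision maker accurate loss estimates at nearly the parametric rate. Evaluating a rule at a second threshold raises the required horizon from polynomial to exponential. This gives a statistical reason to single out threshold decisions.

## References

[1] R. Sahoo, S. Zhao, A. Chen, S. Ermon. Reliable decisions with threshold calibration. NeurIPS, 2021.

[2] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[3] S. Hart. Calibrated forecasts: The minimax proof. arXiv:2209.05863.

[4] M. Fishelson, M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740.

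[5] D. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

[6] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. FOCS, 2025.

[7] A. Henzi, J. Ziegel, T. Gneiting. Isotonic distributional regression. *JRSS B*, 2021.

[8] T. Gneiting, J. Resin. Regression diagnostics meets forecast evaluation. *Electronic Journal of Statistics*, 2023.

[9] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

[10] D. Lee, G. Noarov, M. Pai, A. Roth. Online minimax multiobjective optimization. arXiv:2108.03837.

[11] S. Deshpande, C. Marx, V. Kuleshov. Calibrated regression against an adversary without regret. arXiv:2302.12196.

[12] C. Marx, V. Kuleshov, S. Ermon. Calibrated probabilistic forecasts for arbitrary sequences. arXiv:2409.19157.

[13] T. Ding, I. Gibbs, R. Tibshirani. Calibrated multi-level quantile forecasting. arXiv:2512.23671.

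[14] H. Kim, I. Gibbs, M. Mahoney, R. Tibshirani. Online quantile omniprediction for proper losses. arXiv:2610.21342.

[15] B. Peng. High dimensional online calibration in polynomial time. FOCS, 2025.

[16] M. Fishelson, N. Golowich, M. Mohri, J. Schneider. High-dimensional calibration from swap regret. NeurIPS, 2025.

[17] Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.

[18] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.

[19] T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.

[20] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

[21] A. Rubinstein. The electronic mail game. *American Economic Review*, 1989.

[22] D. Oakes. Self-calibrating priors do not exist. *JASA*, 1985.

[23] R. Barlow, D. Bartholomew, J. Bremner, H. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

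# A Proofs

## A.1 Proof of Lemma 1

Discard elements of probability zero, since a monotone function can be extended to them afterwards. Let $m=\mathbb E[b\mid A_0]$, and let $\mathcal M$ be the set of nondecreasing functions of $A_0$ with values in $[0,1]$. We first find a member of $\mathcal M$ with small bias at every level, and then make it calibrated.

**Lemma 2.** *There is $g\in\mathcal M$ such that $n_j=\mathbb E[m-g\mid A_j]$ satisfies $\|n_j\|\le4\sum_{i=j}^{J-1}\sqrt{I_i}$ for all $j$. In particular, $n_J=0$.*

*Proof.* Fix a real function $w$ of $A_0$ and put $w_j=\mathbb E[w\mid A_j]$. For a distribution $\sigma$, define $\Psi(\sigma)=\max_{g\in\mathcal M}\int wg\,d\sigma$. The maximum is attained at the indicator of an upper set. Let $\mu$ be the law of $A_0$ and $\nu$ its law given $\omega$. The monotonicity hypothesis gives $\mathbb E[wm]\le\mathbb E\Psi(\nu)$.

Put $\sigma_\lambda=(1-\lambda)\mu+\lambda\nu$. The function $\lambda\mapsto\Psi(\sigma_\lambda)$ is piecewise linear. Its derivative is almost everywhere $\int v\,d(\nu-\mu)$, where $v=w\mathbb I_U$ and $U$ is an optimal upper set for $\sigma_\lambda$.

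We claim that for every interval $B$ and real $a$,
$$\min_{a'}\int_B(v-a')^2d\sigma_\lambda\le\int_B(w-a)^2d\sigma_\lambda.\tag{3}$$
This is clear if $B$ lies inside or outside $U$. Otherwise $U\cup B$ and $U\setminus B$ are upper sets, so optimality gives
$$\int_{B\setminus U}w\,d\sigma_\lambda\le0\le\int_{B\cap U}w\,d\sigma_\lambda.$$
If $a\ge0$, then $\int_{B\setminus U}a^2\le\int_{B\setminus U}(w-a)^2$, and we take $a'=a$. If $a<0$, then $\int_{B\cap U}w^2\le\int_{B\cap U}(w-a)^2$, and we take $a'=0$. This proves (3).

Let $v_j$ be the $\sigma_\lambda$-average of $v$ on the level-$j$ intervals. By (3),
$$\|v_j-v_{j+1}\|_{\sigma_\lambda}\le\|v-v_{j+1}\|_{\sigma_\lambda}\le\|w-w_{j+1}\|_{\sigma_\lambda}.$$
Since $v_0=v$ and $v_J$ is constant, telescoping and Cauchy–Schwarz give
$$\int v\,d(\nu-\mu)\le\sum_{j<J}\|w-w_{j+1}\|_{\sigma_\lambda}\sqrt{\chi_j},\qquad\chi_j=\sum_{B\text{ at level }j}\frac{(\nu(B)-\mu(B))^2}{\sigma_\lambda(B)}.$$
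With $\lambda_*=\min(\lambda,1-\lambda)$, we have $\chi_j\le(2/\lambda_*)\sum_B(\sqrt{\nu(B)}-\sqrt{\mu(B)})^2$. The last sum is at most the KL divergence of $\nu$ from $\mu$ at level $j$, so $\mathbb E\chi_j\le2I_j/\lambda_*$.

Average over $\omega$, using Cauchy–Schwarz and $\mathbb E\sigma_\lambda=\mu$. Then integrate over $\lambda$, using $\int_0^1\sqrt{2/\lambda_*}\,d\lambda=4$. We obtain
$$\min_{g\in\mathcal M}\mathbb E[w(m-g)]\le\mathbb E\Psi(\nu)-\Psi(\mu)\le N(w):=4\sum_{i<J}\sqrt{I_i}\,\|w-w_{i+1}\|.$$
The function $N$ is convex and $\mathcal M$ is compact and convex. By the minimax theorem, a single $g$ satisfies $\mathbb E[w(m-g)]\le N(w)$ for all $w$. Take $w=n_j$. The left side is $\|n_j\|^2$. On the right, $\|w-w_{i+1}\|$ is zero for $i<j$ and at most $\|n_j\|$ otherwise. $\square$

The next lemma calibrates a forecast while preserving both its order and its range.

**Lemma 3.** *Let $P\in[l,u]$ and $Z\in\mathbb R$ be finitely valued with $\mathbb EZ=\mathbb EP$, and put $\epsilon=\|\mathbb E[Z\mid P]-P\|$. There is a finitely supported random nondecreasing map $\theta$, independent of $(P,Z)$, such that $P'=\theta(P)$ satisfies*
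$$P'\in[l,u],\qquad\mathbb E[Z\mid P']=P',\qquad\big\|\mathbb E[\,|P'-P|\mid P]\big\|\le5\epsilon.$$

*Proof.* Assume $l<u$, as otherwise $P'=P$ works. By reflection, assume $\mathbb EP\ge(l+u)/2$. We compose three nondecreasing maps.

*Isotonic regression.* Let $Q$ be the $L^2$ projection of $\mathbb E[Z\mid P]$ onto the nondecreasing functions of $P$. This projection averages over its level sets [23], so $\mathbb E[Z\mid Q]=Q$. Projections onto convex sets are contractions, so $\|Q-P\|\le\epsilon$.

*Upper end.* Since $\mathbb EQ\le u$, there is $\beta\ge0$ for which $d=\min(u-Q,\beta)$ has mean zero. The variable $d'=P-Q$ also has mean zero and is at most $u-Q$. Hence
$$\mathbb E[d(d'-d)]=\mathbb E[(d-\beta)(d'-d)]\ge0,$$
which gives $\|d\|\le\|d'\|\le\epsilon$.

Set $Q'=u$ if $Q\ge u$. If $Q<u$, set $Q'=u$ with probability $\min(1,\beta/(u-Q))$, and $Q'=Q$ otherwise. The probability of moving to $u$ is nondecreasing in $Q$, so one uniform variable realizes this step as a nondecreasing map. We have $\mathbb E[Q'-Q\mid P]=d$ and $\mathbb E[\,|Q'-Q|\mid P]=|d|$. The mean is preserved and $Q'=Q$ on $\{Q'<u\}$. Therefore $\mathbb E[Z\mid Q']=\mathbb E[Q\mid Q']=Q'$.

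*Lower end.* Let $q=\mathbb E(l-Q')_+/\mathbb E(Q'-l)_+\in[0,1]$. Set $P'=l$ with probability $q$, and $P'=\max(Q',l)$ otherwise. The mean is again preserved and $P'=Q'$ on $\{P'>l\}$, so $\mathbb E[Z\mid P']=P'$.

Now $(l-Q')_+\le|P-Q|$ and $\mathbb E(Q'-l)_+\ge(u-l)/2$. Thus $q(u-l)\le2\epsilon$ and $\mathbb E[\,|P'-Q'|\mid P]\le|P-Q|+2\epsilon$. The three steps contribute at most $\epsilon$, $\epsilon$ and $3\epsilon$ to the stated norm. $\square$

**Lemma 4.** *There is a random $f\in\mathcal M$, independent of $(A_0,\omega,e,b)$, such that $P=f(A_0)$ and*
$$\mathrm{Cal}_j=\mathbb E\Big[\,\big|\mathbb E[b-P\mid P,A_j]\big|\ \Big|\ A_j\Big]$$
*satisfy $\|\mathrm{Cal}_j\|\le6\sum_{i\ge j}\|n_i\|$ for all $j$. In particular, $\mathrm{Cal}_J=0$.*

*Proof.* Take $g$ from Lemma 2. We construct $P_j=f_j(A_0)$, with $f_j\in\mathcal M$ random, so that:

- on each level-$j$ interval $B$, $f_j$ takes values in $[\min_Bg,\max_Bg]$;
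- $\mathbb E[m-n_j\mid P_j,A_j]=P_j$.

Both properties hold for $f_0=g$. Given $P_j$, put $Z=m-n_{j+1}$. Then
$$\mathbb E[Z-P_j\mid P_j,A_{j+1}]=\mathbb E[n_j-n_{j+1}\mid P_j,A_{j+1}].$$
This variable has mean zero given $A_{j+1}$, and its norm is at most $\|n_j-n_{j+1}\|\le\|n_j\|$.

Conditional on each event $A_{j+1}=B$, apply Lemma 3 to $(P_j,Z)$ with range $[\min_Bg,\max_Bg]$ and fresh randomness. This defines $P_{j+1}$. The ranges of different intervals are ordered, so $f_{j+1}$ is nondecreasing. The variable
$$\Delta_j=\mathbb E[\,|P_{j+1}-P_j|\mid P_j,A_0]$$
depends only on $(P_j,A_{j+1})$ and satisfies $\|\Delta_j\|\le5\|n_j\|$.

Let $P=P_J$. It is a function of $(P_j,A_j)$ and later randomness, so $\mathbb E[m-n_j-P_j\mid P,A_j]=0$. Hence
$$\mathbb E[b-P\mid P,A_j]=n_j+\mathbb E[P_j-P\mid P,A_j].$$
It follows that $\mathrm{Cal}_j\le|n_j|+\sum_{i=j}^{J-1}\mathbb E[\Delta_i\mid A_j]$. Taking norms finishes the proof. $\square$

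*Proof of Lemma 1.* Take $P$ from Lemma 4. For fixed $p$, let $\psi_j(p)=\mathbb E[\phi_e(p)\mid A_j]$. Decompose
$$\phi_e=(\phi_e-\psi_0)+\sum_{j<J}(\psi_j-\psi_{j+1})+\psi_J,$$
and consider the contribution of each term to $\mathbb E[\phi_e(P)(b-P)]$.

The last term contributes zero, because $\mathrm{Cal}_J=0$. Conditioning on $(A_0,b,f)$ and applying Pinsker's inequality shows that the first contributes at most $\sqrt{2\kappa_0}$. Pinsker's inequality also gives
$$\mathbb E\sup_p|\psi_j(p)-\psi_{j+1}(p)|^2\le2I(e;A_j\mid A_{j+1})\le2\kappa_{j+1}.$$
So the $j$th middle term contributes at most $\sqrt{2\kappa_{j+1}}\,\|\mathrm{Cal}_j\|$.

Lemmas 2 and 4 give $\|\mathrm{Cal}_j\|\le24\sum_{d=0}^{J-1-j}(d+1)\sqrt{I_{j+d}}$. The middle terms therefore total at most
$$48\sum_{d\ge0}(d+1)2^{-d/2}\sum_{j<J-d}\sqrt{2^{-j-1}\kappa_{j+1}}\,\sqrt{2^{j+d}I_{j+d}}.$$
Apply Cauchy–Schwarz to the inner sum. The outer series converges, so the claimed bound holds on average over $f$, and hence for some $f$. $\square$

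## A.2 Proof of Theorem 3

**One round.** Fix the history before round $t$. Let $\Pi$ range over joint laws of $(\omega,C_t,e)$. Write $b=b_t(C_t)$, and let $\pi$ be the law of $(C_{t-1},e)$. Then $\max_\omega\Phi_t(\rho,\omega)$ is the maximum over $\Pi$ of
$$\mathbb E_\pi D_{t-1}+\mathbb E_\Pi\mathbb E_{p\sim\rho_{C_{t-1}}}[\phi_{e,t}(p)(b-p)]+\mathbb E_\omega R_t(\Pi(\cdot\mid\omega)).\tag{4}$$
This is affine in $\rho$. It is continuous and concave in $\Pi$, because the last term is a positive combination of conditional entropies. By the minimax theorem, we may choose $\rho$ after $\Pi$.

Apply Lemma 1 with $A_j=C_{t-2^j}$. Its hypothesis holds because, given $\omega$, the bit $b$ is nondecreasing in $C_t$. Use the functions $p\mapsto\phi_{e,t}(\lfloor Tp\rfloor/T)$ and round the resulting $f$ down to the grid. By the AM–GM inequality, the middle term of (4) is then at most
$$\frac\Lambda\eta\sum_j2^{-j}\kappa_j+\Lambda\eta\Big(1+\sum_j2^jI_j\Big)+\frac1T.\tag{5}$$

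The regularizer pays for both sums. Conditioning reduces entropy and $(C_t,\omega)$ determines $(C_{t-1},b)$, so
$$\sum_{s=t-2^j+1}^tH(e\mid C_s,\omega)\le\sum_{s=t-2^j}^{t-1}H(e\mid C_s)-\kappa_j.$$
Also $H(C_t\mid\omega)\le\log(T+1)$, and $I(C_s;\omega)\ge I_j$ for $t-2^j\le s<t$. Therefore
$$\sum_{s=t-2^j+1}^tH(C_s\mid\omega)\le\sum_{s=t-2^j}^{t-1}H(C_s)-2^jI_j+\log(T+1).$$
Substitute these two inequalities and (5) into (4). The terms in $\kappa_j$ and $I_j$ cancel, and $\mathbb E_\pi D_{t-1}+R_{t-1}(\pi)\le\Phi_{t-1}$. Including the optimization error, we get
$$\Phi_t\le\Phi_{t-1}+\Lambda\eta\big(1+(J+1)\log(T+1)\big)+2/T.$$
Since $\Phi_0=\Lambda(J+1)\log|\mathcal E|/\eta$ and $R_T\ge0$,
$$\max_{c,e}D_T(c,e)\le\Phi_T=O\Big(\sqrt{T\log^3T\cdot\log(KT)}\Big).$$

**Sampling.** The mixed forecasts do not depend on the draws $U_t$. For $y\in c\in\mathcal C_T$, the sum $\sum_t\phi_{e,t}(f_t(y))(b_t(y)-f_t(y))$ depends on $y$ only through $c$. It has mean $D_T(c,e)$ and independent terms in $[-1,1]$. By Hoeffding's lemma, its expected maximum over $(c,e)$ exceeds $\max D_T$ by at most $\sqrt{2T\log((T+1)|\mathcal E|)}$.

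**The end cells.** Fix $y$. The rounds in which $y$ lies in the first or last cell form an initial segment $1,\dots,\sigma$. For $2\le t<\sigma$, we have $F_t(y)=b_1(y)=b_t(y)$. So this segment contributes at most $2$ to any test. Afterwards $F_t(y)=f_t(y)$, and the triples $(i,\pm,\sigma)$ bound the remaining sum.

**Running time.** Evaluating $\Phi_t(\rho,\omega)$ means maximizing an explicit concave function over a simplex of polynomial dimension. Step 1 minimizes a maximum of $O(t)$ such values, each convex and Lipschitz in $\rho$. Given the test values as input, the ellipsoid method solves both problems to the required accuracy in polynomial time. $\square$

## A.3 Proofs of Corollary 1 and Theorem 1

*Proof of Corollary 1.* All forecast values lie on the grid, so part 1 follows from (1). In the same way, the tests $g$ and $1$ bound the gap of the actions $g(x_t)$ by $3\varepsilon$. The Bayes actions have no larger predicted loss than $g$, which gives part 2.

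For part 3, put $h_t(y)=h[x_t](\lfloor Ty\rfloor/T)$. At each $y\in[0,1]$,
$$(F_t-b_t)^2-(h_t-b_t)^2\le2(h_t-F_t)\,r_t.$$
The right side averages to at most $4\varepsilon$ over time. By monotonicity, $\int_0^1|h_t-h[x_t]|\le1/T$, so replacing $h_t$ by $h[x_t]$ changes the score by at most $2/T$. $\square$

*Proof of Theorem 1.* The upper bound is Theorem 3 with the tests $\mathbb I(p\le i/T)$, together with (1).

For the lower bound, let the $Y_t$ be independent fair bits and take $y=1/2$. Put
$$M_1=\sum_{t:F_t(y)\le1/2}\big(b_t(y)-\tfrac12\big),\qquad M_2=\sum_{t:F_t(y)>1/2}\big(\tfrac12-b_t(y)\big).$$
Then $T\Gamma_1\ge\max(M_1,M_2)$, and both sums have mean zero. Their difference is $\sum_t(b_t(y)-\frac12)$, so $\mathbb E\max(M_1,M_2)=\frac12\mathbb E|M_1-M_2|=\Omega(\sqrt T)$. $\square$

## A.4 Proof of Theorem 2

### Lower bound

We construct a random sequence that is independent of the forecaster's coins. It suffices to bound $\mathbb E\Gamma_2$ on average over this sequence. Let $L$ be the least even integer with $2^{L-1}\ge T$. Set $\lambda=1/(468L)$ and $M=48/\lambda$.

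**The thresholds.** Take a tree whose root has one child and whose nodes at depths $1,\dots,L-1$ have two children each. Round $t$ corresponds to the $t$th leaf from the left. Give each non-root node an independent variable $Z_v$, equal to $\pm1$ with probability $\lambda/2$ each and to $0$ otherwise. Set $Z_{\mathrm{root}}=0$. For an internal node $v$ at depth $j$, put
$$X_v=Z_v+(-1)^j\sum_{v'\text{ child of }v}Z_{v'}.$$

For $i\in\{0,1\}$, define $y_i\in(2i,2i+1)$ by writing its fractional part in base $M$. Traverse the tree in preorder, from left to right.

- At an internal node $v$ whose depth has parity $i$, write the digit $X_v+3$.
- At each leaf, write a fresh uniform digit.
- At the end, write the digit $1$.

The last digit puts $y_i$ in the interior of the interval specified by any proper prefix.

**The outcomes.** Fix a round $t$, with root-to-leaf path $v_0,\dots,v_L$. Call the nodes to the left of this path *old*. Let $a_j=Z_{v_j}$. Let $a'_j$ be the variable at the right sibling of $v_j$, or $0$ if there is none. With $a_{L+1}=a'_{L+1}=0$, define
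$$V_j=a_j+(-1)^j(a_{j+1}+a'_{j+1}),\qquad0\le j\le L.$$
Thus $V_0=a_1$ and $V_L=a_L$. The variable $a_1$ is the same in every round. For $j<L$, the difference $X_{v_j}-V_j$ depends only on old nodes, as does $X_v$ for every old $v$.

Take the digits of $y_i$ written before leaf $t$, and replace each $X_{v_j}$ in them by $X_{v_j}-V_j$. Let $W_i\subset[2i,2i+1]$ be the closed interval specified by this prefix. It depends only on old nodes and earlier leaf digits. Consider the first nonzero $V_j$ with $j<L$ and $j\equiv i\pmod2$. If it is positive, $y_i$ lies to the right of $W_i$. If it is negative, $y_i$ lies to the left. If there is none, $y_i$ lies in the interior.

Draw a fair bit $i_t$ and a fair sign $\xi_t$. Let $s=a_L$ if $i_t=0$ and $a_L\ne0$, and let $s=\xi_t$ otherwise. The outcome $Y_t$ is the left endpoint of $W_{i_t}$ if $s=1$, and the right endpoint otherwise. Earlier outcomes use only nodes that are old in round $t$. Hence $F_t$ is independent of $(a,a')$, $i_t$, $\xi_t$ and the digits at leaf $t$.

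Let $B_i$ be the sign of the first nonzero $V_j$ with $j\le L$ and $j\equiv i$, or $0$ if there is none. Averaging over $(i_t,\xi_t)$ alone, $b_t(y_i)$ has mean $(1+2i+B_i)/4$. Put
$$u_i=4F_t(y_i)-1-2i\in[-3,3].$$
Then $4r_t(y_i)$ has conditional mean $B_i-u_i$.

**A test statistic.** Showing the dependence on $t$, define
$$\Theta=\frac4T\sum_t\Big(u_{0,t}\,r_t(y_1)-u_{1,t}\,r_t(y_0)+a_1r_t(y_0)\Big).$$
Since $p=1-\int_0^1\mathbb I(p\le\alpha)\,d\alpha$, inequality (1) gives $|\Theta|\le4(7+5+1)\Gamma_2=52\,\Gamma_2$.

In expectation the products $u_0u_1$ cancel. Also $a_1B_0=|a_1|$, because $V_0=a_1$. So $\mathbb E\Theta$ is the average over rounds of
$$\lambda+\mathbb E[u_0G_0]-\mathbb E[u_1G_1],\qquad\text{where }G_0=B_1-a_1,\quad G_1=B_0.\tag{6}$$
We show that the last two terms are small in each round.

**Removing later digits.** Let $\hat y_i$ be $y_i$ truncated just after the digit of leaf $t$, and let $\hat u_i=4F_t(\hat y_i)-1-2i$. Given $F_t$ and the preceding digits, the leaf digit selects uniformly one of $M$ disjoint half-open intervals. The selected interval contains $(\hat y_i,y_i]$, so $\mathbb E|u_i-\hat u_i|\le4/M$. Replacing each $u_i$ by $\hat u_i$ therefore changes (6) by at most $12/M$.

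Now condition on the forecaster's coins, the old variables, the leaf digits up to $t$, and $(i_{t'},\xi_{t'})_{t'<t}$. These are independent of $(a,a')$. After this conditioning, $\hat u_i$ is a function of
$$(V_j:\ j<L,\ j\equiv i).\tag{7}$$

**A symmetry.** Define a map $\tau_i$ on $(a,a')$ by the following operations.

- For each $j\equiv i$ with $1\le j<L$, replace $(a_j,a_{j+1})$ by $(-1)^j(a_{j+1},a_j)$.
- For each $j\not\equiv i$, negate $a'_{j+1}$.
- If $i=0$, negate $a_L$.

This map preserves the law of $(a,a')$ and fixes the variables in (7).

Consider its effect on the $V_j$ of the other parity. In a swapped pair, the value $a_j$ contributed $(-1)^{j-1}a_j$ to $V_{j-1}$, and now contributes $(-1)^ja_j$ to $V_{j+1}$. The value $a_{j+1}$ contributed $a_{j+1}$ to $V_{j+1}$, and now contributes $-a_{j+1}$ to $V_{j-1}$. So every contribution to the other parity changes sign, with one exception: $\tau_0$ leaves the contribution of $a_1$ to $V_1$ unchanged.

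Call $(a,a')$ *sparse* if any two nonzero entries have indices at least $4$ apart. By a union bound, this fails with probability at most $13L\lambda^2$. An entry with index $j$ affects only $V_{j-1}$ and $V_j$, and $\tau_i$ moves it by at most one index. In a sparse configuration, the nonzero entries therefore affect different $V_j$, in the same order, before and after $\tau_i$.

It follows that $G_i\circ\tau_i=-G_i$ on sparse configurations. In the exceptional case $i=0$ and $a_1\ne0$, we have $B_1=a_1$ before and after, so both sides are zero. Thus
$$|\mathbb E[\hat u_iG_i]|=\tfrac12\big|\mathbb E[\hat u_i(G_i+G_i\circ\tau_i)]\big|\le39L\lambda^2\max|G_i|.$$
Since $|G_0|\le2$ and $|G_1|\le1$,
$$52\,\mathbb E\Gamma_2\ge\mathbb E\Theta\ge\lambda-117L\lambda^2-12/M=\lambda/2=\Omega(1/\log T).$$

### Upper bound

This is the harmonic method of [4], applied to CDFs. Use $n=\lfloor\sqrt T\rfloor$ blocks of $m=\lfloor T/n\rfloor$ rounds. The fewer than $n$ remaining rounds add $O(T^{-1/2})$ to any gap. Let $\bar F_s$ be the empirical CDF of block $s$, or the point mass at $0$ for $s\le0$. Put
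$$d=\lceil\sqrt n\rceil,\qquad W=\sum_{j=1}^d\frac1j,\qquad w_j=\frac1{jW},\qquad Q_s=\sum_{j=1}^dw_j\bar F_{s-j}.$$
In each round of block $s$, independently output $Q_{s-j}$ with probability $w_j$.

Let $N_s(z)$ be the sum of $r_t(z)$ over the rounds that use the index $s$. For $0\le s\le n-d$,
$$\mathbb EN_s(z)=m\sum_jw_j\big(\bar F_{s+j}(z)-\bar F_{s-j}(z)\big).$$
By the classical bound $|\sum_{j\le d}\sin(j\theta)/j|\le2$, this convolution has $\ell^2$ operator norm at most $4m/W$. The other $O(d)$ indices contribute at most $m$ each. Cauchy–Schwarz now gives, for every $z$,
$$\sum_s|\mathbb EN_s(z)|=O(mn/W+md)=O(T/\log T).$$

The quantity $\sup_z\sum_s|N_s(z)-\mathbb EN_s(z)|$ is a maximum over at most $(T+2)2^{n+d}$ choices of threshold and signs. Each choice gives a sum of at most $T$ independent, centered, bounded terms. Its expectation is therefore $O(\sqrt{Tn})=O(T^{3/4})$.

Finally, a $k$-threshold loss has the form $c_a+\sum_i\theta_{a,i}\mathbb I(Y\le z_i)$ with $|\theta_{a,i}|\le1$. Any rule is constant on the rounds that use a given index. So its gap is at most $(k/T)\sup_z\sum_s|N_s(z)|+O(T^{-1/2})$. $\square$

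## A.5 Proofs of Propositions 1 and 2

Let $q_t=\inf\{z:F_t(z)>1/2\}$ and $M=20T$.

*Proof of Proposition 1.* Draw $y$ uniformly from $[0,1]$, and let $Y_t$ be its truncation to $t$ digits in base $M$. Given $F_t$ and the earlier outcomes, the interval $[Y_t,Y_t+M^{-t}]$ contains $q_t$ with probability at most $2/M$. With probability at least $0.9$, this never happens.

In that case $\mathbb I(\zeta_t\le1/2)=\mathbb I(F_t(y)\le1/2)$ for all $t$. Let $\bar s$ be the average of these indicators. Taking $c=1/2$ and $\alpha\in\{1/2,1\}$ gives $\mathrm{TC}\ge\max(\bar s/2,|\bar s-1/2|)\ge1/6$. $\square$

*Proof of Proposition 2.* The adversary maintains a closed interval. In round $t$, it picks one of $M$ equal closed subintervals at random and plays its midpoint. After seeing $F_t$, it keeps the right third of that subinterval if $q_t>Y_t$, and the left third otherwise.

With probability at least $0.9$, no chosen subinterval contains the corresponding $q_t$. Any $y$ in the final interval then has $b_t(y)=\mathbb I(F_t(y)\le1/2)$ for all $t$. So $r_t(y)\ge1/2$ when $F_t(y)\le1/2$, and $r_t(y)<-1/2$ otherwise. This gives $\Gamma_1\ge1/2$. $\square$
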